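\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\begin{document}

\title{The typical and the average dimension of simple games with two equivalence classes of players}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The dimension of a voting system is the least number of weighted games whose intersection it is. We show that almost all simple games with $n$ players and two equivalence classes of players have dimension $(c+o(1))2^m$, where $m$ is the size of the smaller class and $c$ is a constant between $1/7$ and $1/6$. The average dimension is much larger. It is asymptotic to $2^{n/2}/\sqrt n$ times an explicit constant that depends on the parity of $n$.

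\medskip
\noindent
\textbf{Keywords:} simple games, weighted games, dimension, Boolean functions, random walks.
\end{abstract}

\section{Introduction}

A voting rule for two chambers that treats the members of each chamber alike is modeled by a simple game with at most two equivalence classes of players. Kurz and Samaniego \cite{KS} enumerated the games with exactly two classes, called bipartite, and found that there are asymptotically $2^{n+1}$ of them on $n$ players. Here we ask how many weighted votes it takes to implement a game drawn at random from their list, i.e., we ask for its dimension.

Earlier work concerns particular families. An example of Taylor and Zwicker \cite{TZ}, with $n\equiv2\pmod 4$ players, is bipartite and has dimension exactly $2^{n/2-1}$, see \cite{OKM}. Kurz \cite{K} constructed complete bipartite games of exponential dimension, strengthening \cite{OS}. His Lemma~3.1 also gives the upper bound $2^m$, where $m$ is the size of the smaller class. Games with a single minimal winning vector are treated in \cite{KS2}. For the class of all simple games, counting shows that the dimension is almost always exponential, see the discussion in \cite{K}. That argument is not available for a class of only about $2^{n+1}$ games. To our knowledge, not even the exponential growth rate of the typical dimension was known for it.

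We determine the typical and the average dimension up to a factor $1+o(1)$. Almost all bipartite games have dimension $(c+o(1))2^m$, where $c$ is defined as a limit and satisfies $1/7<c<1/6$. The average is asymptotic to about $0.236\cdot2^{n/2}/\sqrt n$ for even $n$ and about $0.234\cdot2^{n/2}/\sqrt n$ for odd $n$, see Theorem~\ref{thm_main}. The two answers come from different games. For prescribed class sizes with difference $s$, the ratio of the dimension to $2^m$ has an explicit limit distribution if $s$ is fixed. It tends to $1/8$ if $s\to\infty$ and $s\le(1-\varepsilon)\log_2n$, and to the larger value $c$ if $\ln n\ll s\ll n$, see Theorem~\ref{thm_sizes}. We also treat chambers whose sizes have any other finite limiting ratio, complete bipartite games, and the codimension.

Notation is fixed in Section~\ref{sec_prelim}. Section~\ref{sec_sharp} gives a formula for the dimension of every bipartite game up to an additive error $o(2^{n/2})$, which suffices for nearly equal classes. Section~\ref{sec_affine} shows when the larger class may be given equal weights at little cost. Both tools are applied to random games in Section~\ref{sec_asymptotic}.

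\section{Preliminaries}
\label{sec_prelim}

A \emph{simple game} on a set $N$ of $n$ players is a monotone map $v\colon2^N\to\{0,1\}$ with $v(\emptyset)=0$ and $v(N)=1$. Coalitions with value $1$ are \emph{winning} and the others are \emph{losing}. Two players are \emph{equivalent} if transposing them preserves $v$. The game is \emph{bipartite} if there are exactly two equivalence classes. We always count games up to isomorphism.

\begin{definition}
A simple game is \emph{weighted} if there are weights $w_i\ge0$ and a quota $Q$ such that $X$ is winning iff $w(X):=\sum_{i\in X}w_i\ge Q$. The \emph{dimension} $\dim v$ is the least number of weighted games such that a coalition wins in $v$ iff it wins in all of them. For the \emph{codimension}, replace ``all'' by ``at least one''.
\end{definition}

Call an inequality $w(X)\ge Q$ with real coefficients \emph{valid} if all winning coalitions satisfy it, and say that it \emph{rejects} the coalitions that violate it. Then $\dim v$ is the least number of valid inequalities that together reject all losing coalitions. Negative weights do not help: if $P$ is the set of players of negative weight, then $w(X\cup P)\ge Q$ is valid, has no negative weights, and rejects at least as much.

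Let $v$ be bipartite with classes $N_1$ and $N_2$ of sizes $n_1\ge m$. The \emph{vector} of a coalition $X$ is $(|X\cap N_1|,|X\cap N_2|)$. It determines $v(X)$, so we can speak of winning, losing, and maximal losing vectors.

\begin{definition}
The \emph{quota function} of $v$ is the weakly decreasing map $q\colon\{0,\dots,m\}\to\{0,\dots,n_1+1\}$ such that $(a,b)$ is winning iff $a\ge q(b)$. We call $b$ a \emph{level}. The \emph{drops} of $v$ are $d_b=q(b-1)-q(b)$ for $1\le b\le m$, together with $d_0=n_1+1-q(0)$ and $d_{m+1}=q(m)$.
\end{definition}

\begin{example}
\label{ex_small}
Let $n_1=4$ and $m=3$, and let $(a,b)$ win iff $a\ge3$ or $b\ge2$. Then $q$ takes the values $3,3,0,0$, the drops are $2,0,3,0,0$, and $(2,1)$ is the only maximal losing vector.
\end{example}

The drops are a variant of the parameters used in \cite{KS}. The equation
\begin{equation}
\label{eq_drops}
d_0+\dots+d_{m+1}=n_1+1
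\end{equation}
has $\binom{n+2}{m+1}$ non-negative integer solutions. Of these, $n+2$ describe rules that depend only on $a+b$, and the others describe bipartite games. For $n_1>m$ these games are pairwise non-isomorphic. For $n_1=m$ each game occurs twice, apart from $O(2^m)$ games that occur once \cite{KS}. So, for $m\to\infty$, a uniformly random game with given class sizes can be replaced by a uniformly random solution of (\ref{eq_drops}), with an error $o(1)$ in all probabilities.

We write $s=n_1-m$, and $Z$ denotes a standard normal variable with density $\varphi$. The above count shows that $s/\sqrt n$ converges in distribution to $|Z|$ for a uniformly random bipartite game with $n$ players. It also shows that each value of $s$ has probability $O(n^{-1/2})$, uniformly in $s$, and that a fixed value $s\equiv n\pmod2$ has probability
\begin{equation}
\label{eq_share}
(1+o(1))\sqrt{\frac{2}{\pi n}}\quad\text{if }s=0,\qquad(2+o(1))\sqrt{\frac{2}{\pi n}}\quad\text{if }s>0.
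\end{equation}

Let $W$ be the set of levels with $|b-m/2|\le\sqrt{m\ln m}$. Only $o(2^m)$ subsets of $N_2$ have their size outside $W$. Finally, we need the greedy covering bound \cite{L}: for $0\le a<k$, a $k$-set has a family of at most
\begin{equation}
\label{eq_cover}
\frac{1+\ln k}{a+1}\binom ka=\frac{1+\ln k}{k+1}\binom{k+1}{a+1}
\end{equation}
subsets of size $a+1$ such that every subset of size $a$ lies in one of them.

\section{The dimension in terms of sharp vectors}
\label{sec_sharp}

In \cite{KS} the two classes are told apart by moving a vector by $\pm(1,-1)$. The vectors that react to both moves account for the dimension up to a small error.

\begin{definition}
A maximal losing vector $(a,b)$ is \emph{sharp} if each of $(a+1,b-1)$ and $(a-1,b+1)$ is either winning or not the vector of a coalition. We set
\[
\kappa(v)=\sum_{(a,b)\text{ sharp}}\min\left\{\binom{n_1}{a},\binom mb\right\}.
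\]
\end{definition}

\begin{theorem}
\label{thm_sharp}
Every bipartite game with $n$ players satisfies
\[
\kappa(v)\le\dim v\le\kappa(v)+O\!\left(2^{n/2}\sqrt{\ln n/n}\right),
\]
with an absolute implied constant. If all maximal losing vectors are sharp, then $\dim v=\kappa(v)$.
\end{theorem}

\begin{proof}
The lower bound uses the trading argument of \cite{TZ}. For each sharp vector choose $\min\{\binom{n_1}{a},\binom mb\}$ coalitions with that vector, no two of which agree on $N_1$ or on $N_2$. Let $S\cup T$ and $S'\cup T'$ be two chosen coalitions, with $S,S'\subseteq N_1$, $T,T'\subseteq N_2$, and $|S|\ge|S'|$. Their vectors are equal or incomparable, so $|T|\le|T'|$, $S\ne S'$, and $T\ne T'$. Swapping a player of $S\setminus S'$ with a player of $T'\setminus T$ makes both coalitions winning and preserves their total weight. Hence no valid inequality rejects both.

For the upper bound we reject the maximal losing coalitions using non-negative weights. Let $(a,b)$ be a maximal losing vector. As in \cite[Lemma~3.1]{K}, the inequalities
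\[
|X\cap N_1|+n\,|X\cap(N_2\setminus T)|\ge a+1\qquad(T\subseteq N_2,\ |T|=b)
\]
are valid and reject all coalitions with vector $(a,b)$. The roles of the classes can be exchanged, so the sharp vectors need at most $\kappa(v)$ inequalities.

Suppose that $(a+1,b-1)$ is losing. For each $A\subseteq N_1$ of size $a+1$, the inequality
\[
\frac{|X\cap A|}{a+1}+n\,|X\cap(N_1\setminus A)|+|X\cap N_2|\ge b+1
\]
is valid, since the vector of a rejected coalition is componentwise at most $(a+1,b-1)$ or $(a,b)$. It rejects all $X$ with vector $(a,b)$ and $X\cap N_1\subseteq A$. By (\ref{eq_cover}), the number of inequalities needed for $(a,b)$ is at most the minimum, and hence at most the geometric mean, of $\binom mb$ and $\frac{1+\ln n}{n_1+1}\binom{n_1+1}{a+1}$. Distinct maximal losing vectors differ in both coordinates. So the Cauchy--Schwarz inequality bounds the total for these vectors by $\big(2^{n+1}(1+\ln n)/(n_1+1)\big)^{1/2}$, where $n_1\ge n/2$.

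For the remaining vectors, $(a-1,b+1)$ is losing. The same construction with the classes exchanged needs at most $(1+\ln n)2^{m+1}/(m+1)=O(2^{n/2}\ln n/n)$ inequalities in total.
\end{proof}

The game in Example~\ref{ex_small} thus has dimension $\min\{6,3\}=3$.

\begin{example}
\label{ex_tz}
Let $n_1\ge m\ge2$, and let $(a,b)$ win iff either $a+b>m$, or $a+b=m$ and $b$ is even. For odd $n_1=m$ this is the example of Taylor and Zwicker. The vectors $(m-b,b)$ with odd $b$ are sharp, so $\dim v\ge2^{m-1}$.
\end{example}

In a typical game, $s$ has order $\sqrt n$. The error term of Theorem~\ref{thm_sharp} then exceeds $2^m$, and we need another description.

\section{The dimension in terms of affine functions}
\label{sec_affine}

An inequality that gives weight $1$ to all players of $N_1$ has the form $|S|\ge\ell(T)$, where $S\subseteq N_1$, $T\subseteq N_2$, and $\ell(T)=\ell_0-w(T)$ is an \emph{affine} function. This leads to a covering problem on the subsets of $N_2$. A problem of the same kind is used in \cite{LMS}, as a heuristic, for the Council of the European Union.

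\begin{definition}
For $x\in\mathbb Z^k$ let $q_x(b)=-(x_1+\dots+x_b)$. An affine function $\ell$ on the subsets of a $k$-set is \emph{admissible} if $\ell(T)\le q_x(|T|)$ for all $T$. It \emph{covers} $T$ if $\ell(T)>q_x(|T|)-1$. By $\delta(x)$ we denote the least number of admissible functions that together cover all subsets.
\end{definition}

Adding a constant to $q_x$, or to all entries of $x$, does not change this number. It is enough to check admissibility on a \emph{subcube} $[A,B]=\{T: A\subseteq T\subseteq B\}$ containing the sets that we want to cover, since we can subtract a large multiple of the affine function $|A\setminus T|+|T\setminus B|$.

\begin{lemma}
\label{lem_upper}
Every bipartite game satisfies $\dim v\le\delta(d_1,\dots,d_m)\le2^{m-1}$. For $x\in\mathbb Z^m$ and $1\le k\le m$ we have
\begin{equation}
\label{eq_sub}
\delta(x)\le\sum_{j=0}^{m-k}\binom{m-k}{j}\,\delta(x_{j+1},\dots,x_{j+k}).
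\end{equation}
\end{lemma}

\begin{proof}
If $\ell(T)\le q(|T|)$ for all $T$, then $|S|\ge\ell(T)$ is valid. It rejects every losing coalition $S\cup T$ with $\ell(T)>q(|T|)-1$. This gives the first inequality. For (\ref{eq_sub}), split the subsets into subcubes according to their intersection with a fixed set of size $m-k$. The case $k=1$ gives the bound $2^{m-1}$, since $\delta(x_1)=1$.
\end{proof}

By Example~\ref{ex_tz}, the maximum dimension for class sizes $n_1\ge m\ge2$ is exactly $2^{m-1}$. Our next aim is a converse of the first inequality. The difficulty is that an optimal representation may use arbitrary weights on $N_1$.

\begin{lemma}
\label{lem_lower}
Let $\mu>0$, let $R$, $K$, and $L\ge\mu R$ be positive integers, and set $k=2RK$. Let $v$ be a bipartite game and $x\in\mathbb Z^m$. Call a level $b$ \emph{good} if $k\le b\le m-k$ and
\begin{enumerate}
\item[(a)] there are $1\le y,y'\le R$ with
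\[
d_{b+1}+\dots+d_{b+y}\ge\mu y+1\quad\text{and}\quad d_{b-y'+1}+\dots+d_b\le\mu y'-1;
\]
\item[(b)] $q(b-k)\le n_1$, $q(b+k)\ge1$, and $q(b-k)-q(b+k)<L$;
\item[(c)] $d_j=x_j$ for all $b-k<j\le b+k$; and
\item[(d)] $\binom{n_1}{q(b)-1}>2^{m+1}n^{4L}$.
\end{enumerate}
Then
\[
\delta(x)\le\dim v+\frac{2^m}{K}+\sum_{b\text{ not good}}\binom mb.
\]
\end{lemma}

\begin{proof}
Write $v$ as the intersection of $\dim v\le2^m$ weighted games. In each of them, order $N_1$ by increasing weight and let $I_a$ consist of the first $a$ players.

Go through the sets $T\subseteq N_2$ on good levels. For each, choose $S_T\subseteq N_1$ of size $a=q(|T|)-1$ at Hamming distance at least $4L$ from all earlier choices and from the set $I_a$ of every weighted game. This is possible by (d), since there are at most $2^{m+1}$ sets to avoid and each excludes at most $n^{4L}$ candidates. The coalition $S_T\cup T$ is losing. Assign $T$ to a weighted game that rejects it.

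We first show that two sets $T,T'$ assigned to the same game have distance less than $2R$. Suppose not, and let $|T|\le|T'|$. Then $|S_T|\ge|S_{T'}|$, so $|T'\setminus T|\ge R$ and $|S_T\setminus S_{T'}|\ge2L$. Let $\alpha\ge0$ be the average weight in $S_T\setminus S_{T'}$ and $\beta$ the average weight in $T'\setminus T$.

Take $y$ from (a) for the level $|T|$. In $S_T\cup T$, replace the $\lceil\mu y\rceil$ heaviest players of $S_T\setminus S_{T'}$ by the $y$ lightest players of $T'\setminus T$. The result is winning by (a), so the weight has increased. Hence $y\beta>\lceil\mu y\rceil\alpha$, which gives $\beta>\mu\alpha$. Now take $y'$ from (a) for the level $|T'|$. In $S_{T'}\cup T'$, replace the $y'$ heaviest players of $T'\setminus T$ by the $\lfloor\mu y'\rfloor$ lightest players of $S_T\setminus S_{T'}$. This result is winning too, which gives $\mu\alpha>\beta$, a contradiction.

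Split the sets assigned to each game into groups of size $K$ and at most one smaller group. There are at most $\dim v+2^m/K$ groups. Sets on levels that are not good can be covered one at a time, so it remains to cover each group by one admissible function.

Let $\mathcal T$ be a group assigned to the game $w(X)\ge Q$, and let $A$ and $B$ be the intersection and the union of its members. By the distance bound, $|B\setminus A|\le k$. Put $a^-=q(|B|)-1$ and $a^+=q(|A|)$. Condition (b) gives $0\le a^-<a^+\le n_1$ and $a^+-a^-\le L$. Let $u_1\le\dots\le u_{n_1}$ be the weights in $N_1$, and set
\[
\Lambda(a)=w(I_{a^-})+(a-a^-)u_{a^+},\qquad\eta=u_{a^+}-u_{a^-+1}.
\]
Then
\begin{equation}
\label{eq_lin}
w(I_a)\le\Lambda(a)\le w(I_a)+L\eta\qquad\text{for }a^-\le a\le a^+.
\end{equation}
For $T\in\mathcal T$ and $a=|S_T|$, pair the players of $S_T\setminus I_a$ with those of $I_a\setminus S_T$. There are at least $2L$ pairs, and in each the player from $S_T$ is at least as heavy as the other. At most $L$ pairs involve one of the positions $a^-+1,\dots,a^+$. In every other pair the weights differ by at least $\eta$. Thus $w(S_T)\ge w(I_a)+L\eta\ge\Lambda(a)$.

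Since $S_T\cup T$ is rejected and $I_{q(|T|)}\cup T$ is winning, we obtain with (\ref{eq_lin}) that
\begin{align*}
\Lambda(q(|T|)-1)+w(T)&<Q&&\text{for all }T\in\mathcal T,\\
\Lambda(q(|T|))+w(T)&\ge Q&&\text{for all }T\in[A,B].
\end{align*}
In particular, $\Lambda$ has positive slope. The affine function $\ell(T)=\Lambda^{-1}(Q-w(T))$ is at most $q(|T|)$ on $[A,B]$ and exceeds $q(|T|)-1$ on $\mathcal T$. By (c), the functions $q$ and $q_x$ differ by a constant on the levels of $[A,B]$. So a translate of $\ell$ is admissible on this subcube and covers $\mathcal T$.
\end{proof}

\section{Asymptotic results}
\label{sec_asymptotic}

Let $\xi_1,\xi_2,\dots$ be independent geometric variables with mean $\lambda>0$, i.e., $\P(\xi_i=j)=(1-p)p^j$ for $j\ge0$, where $p=\lambda/(1+\lambda)$. By (\ref{eq_sub}), the numbers
\[
c_k(\lambda)=2^{-k}\,\E\,\delta(\xi_1,\dots,\xi_k)
\]
are weakly decreasing in $k$. We denote their limit by $c(\lambda)$.

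\begin{lemma}
\label{lem_const}
We have $c(\lambda)\ge(1-p)p^2>0$ and $7/48\le c(1)<0.166$.
\end{lemma}

\begin{proof}
Write $q$ for $q_x$ with $x=(\xi_1,\dots,\xi_m)$.

\emph{Lower bounds.} Mark a level $b$ if either
\begin{itemize}
\item $\xi_b=0$ and $\xi_{b+1}\ge2$, or
\item $(\xi_{b-i},\dots,\xi_b)=(0,1,\dots,1)$ for some $i\ge1$, and $\xi_{b+1}\ge3$.
\end{itemize}
Suppose that an admissible function $\ell_0-w(\cdot)$ covers distinct sets $T,T'$ on marked levels $b\le b'$. Admissibility at $T\cup\{j\}$ and at $T'\setminus Y$ gives
\[
w_j>\xi_{b+1}-1\quad\text{and}\quad w(Y)<\xi_{b'-|Y|+1}+\dots+\xi_{b'}+1
\]
for all $j\in T'\setminus T$ and $Y\subseteq T'\setminus T$. Taking $Y=\{j\}$ forces $\xi_{b+1}=2$ and $\xi_{b'}=1$. So $b$ is of the first kind, $b'$ is of the second kind with some $i$, and $b+1<b'-i$. We can therefore choose $Y$ of size $i+1$. The first inequality gives $w(Y)>i+1$ and the second gives $w(Y)<i+1$, a contradiction.

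Hence $\delta(x)$ is at least the number of sets on marked levels. The first kind of mark has probability $(1-p)p^2$. For $\lambda=1$ and $b\to\infty$, the probability of a mark tends to $\frac18+\frac1{16}\sum_{i\ge1}4^{-i}=\frac7{48}$.

\emph{Upper bound.} Let $\lambda=1$. It suffices to cover the levels $b\in W$. The \emph{cost} of a level is the number of functions used for it, divided by $\binom mb$. There are three cases.

Suppose first that $\xi_{b+1}\le1$. For $|B|=b+1$, the function $q(b+1)+\xi_{b+1}|B\setminus T|/m$ is admissible on $[\emptyset,B]$ and covers all $b$-subsets of $B$. By (\ref{eq_cover}), the cost is $o(1)$.

Call $b$ \emph{hard} if $\xi_{b+1}\ge\xi_b+2$. Summing geometric series shows that $j$ given consecutive levels are all hard with probability
\[
h_j=2^{-(j+1)^2}\prod_{i=1}^{j+1}(1-2^{-i})^{-1},\qquad\text{so}\quad h_1=\frac16,\quad h_2=\frac1{168},\quad h_3=\frac1{20160}.
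\]
Any level can be covered at cost $1$. Two adjacent levels can be covered together at cost $1+o(1)$, because the smaller can be matched into the larger by inclusion and each matched pair is a subcube. Doing this for the first two levels of every maximal run of at least two hard levels, we pay $h_1-h_2+h_3+o(1)$ per level in expectation.

Call $b$ \emph{soft} if $2\le\xi_{b+1}\le\xi_b+1$. For a fixed $K$ consider the condition
\begin{equation}
\label{eq_star}
\xi_b+\dots+\xi_{b+j-1}<j(\xi_b+1)\qquad\text{for all }1\le j\le K.
\end{equation}
If it holds, $|A|=b-1$, and $B\supseteq A$ has $K$ further elements, then the function $q(b-1)-(\xi_b+1-1/K)|T\setminus A|$ is admissible on $[A,B]$. It covers the $K$ sets of size $b$ in this subcube. Use such functions as long as they cover $K$ new sets. Afterwards every $(b-1)$-set lies in fewer than $K$ uncovered $b$-sets, so at most $K\binom m{b-1}/b=o\big(\binom mb\big)$ sets remain. The cost is thus at most $1/K+o(1)$.

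Every soft level satisfies (\ref{eq_star}) for $K=2$. Let $\sigma$ be the probability that a given level is soft and violates (\ref{eq_star}) for some $K$. Letting first $m$ and then $K$ tend to infinity, we obtain
\begin{equation}
\label{eq_cbound}
c(1)\le h_1-h_2+h_3+\sigma/2.
\end{equation}

To bound $\sigma$, let $\xi_b=r$, $\xi_{b+1}=l$, and $t=r+2-l$. Soft levels correspond to the pairs with $l\ge2$ and $t\ge1$, and such a pair has probability $4^{-l}2^{-t}$. A violation means that a random walk from $0$ with steps distributed as $\xi_1-r-1$ reaches $[t,\infty)$. For $1<z<2$ we have $\E z^{\xi_1}=1/(2-z)$. If $z^{r+1}(2-z)\ge1$, then $z$ raised to the position of the walk is a supermartingale. By lack of memory, the overshoot over $t$ is distributed as $\xi_1$. Optional stopping therefore bounds the probability of a violation by $(2-z)z^{-t}$.

For $r\ge2$ take $z=9/5$. For $r=1$, which means $(l,t)=(2,1)$, take $z=(1+\sqrt5)/2$. This gives
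\[
\sigma\le\frac{\sqrt5-2}{32}+\left(\frac15\sum_{l\ge2}4^{-l}\sum_{t\ge1}\Big(\frac5{18}\Big)^t-\frac1{288}\right)=\frac{\sqrt5-2}{32}+\frac1{156}-\frac1{288}<0.0104,
\]
and (\ref{eq_cbound}) yields $c(1)<0.166$.
\end{proof}

Geometric variables enter through the following standard facts, cf.\ \cite{DF} for part (a).

\begin{lemma}
\label{lem_comp}
Let $(e_1,\dots,e_M)$ be a uniformly random non-negative integer solution of $e_1+\dots+e_M=r$, where $M\to\infty$ and $r/M\to\lambda\in(0,\infty)$. Fix $k$ of the positions and let $t$ be the sum of the entries there.
\begin{enumerate}
\item[(a)] If $k=o(M)$, then these entries have total variation distance $o(1)$ from independent geometric variables with mean $r/M$.
\item[(b)] If $k/M\to1/2$, then $(t-kr/M)/\sqrt M$ converges in distribution to $\frac12\sqrt{\lambda(1+\lambda)}\,Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
The entries are distributed as independent geometric variables with mean $r/M$, conditioned on having sum $r$. Let $P_j(t)$ be the probability that $j$ unconditioned variables have sum $t$, and let $V=\lambda(1+\lambda)$. Stirling's formula gives
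\[
P_j(t)=\frac{1+o(1)}{\sqrt{jV}}\,\varphi\!\left(\frac{t-jr/M}{\sqrt{jV}}\right)
\]
for $j\to\infty$, uniformly for bounded arguments of $\varphi$. In (a), the ratio of the conditioned to the unconditioned probabilities is $P_{M-k}(r-t)/P_M(r)$. By Chebyshev's inequality it tends to $1$ in probability under the unconditioned law, which proves (a). For (b), apply the estimate to $P_k(t)P_{M-k}(r-t)/P_M(r)$.
\end{proof}

\begin{proposition}
\label{prop_limit}
Consider a sequence of random bipartite games with prescribed class sizes and $m\to\infty$. Let $\nu\in\{0,1\}$ and $\lambda_n\to\lambda\in(0,\infty)$. Assume that
\begin{enumerate}
\item[(I)] $(d_b-\nu)_{b\in W}$ has total variation distance $o(1)$ from independent geometric variables with mean $\lambda_n$; and
\item[(II)] for every fixed $C$, with probability $1-o(1)$, all $b\in W$ satisfy $\binom{n_1}{q(b)-1}>2^mn^C$.
\end{enumerate}
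Then $2^{-m}\dim v\to c(\lambda)$ in probability.
\end{proposition}

\begin{proof}
Put $D=2^{-m}\dim v$ and $x_j=\nu+\xi_j$, where the $\xi_j$ have mean $\lambda$. By (I) and $\lambda_n\to\lambda$, we can couple $v$ and $x$ so that $\max_{b\in W}\P(d_b\ne x_b)\to0$.

For fixed $k$, Lemma~\ref{lem_upper} bounds $D$ by a weighted average of the numbers $2^{-k}\delta(d_{j+1},\dots,d_{j+k})\in[0,1]$, with weights $\binom{m-k}{j}2^{k-m}$. Replacing $d$ by $x$ changes this average by $o(1)$ in $L^1$. The new average has mean $c_k(\lambda)$. Its variance is $o(1)$, since the weights tend to $0$ uniformly and terms at distance at least $k$ are independent. As $k$ is arbitrary,
\begin{equation}
\label{eq_plus}
\E\max\{D-c(\lambda),0\}\to0.
\end{equation}

For the other direction, let $\varepsilon>0$ and apply Lemma~\ref{lem_lower} with $\mu=\nu+\lambda$ and $K\ge1/\varepsilon$. A non-degenerate random walk with mean zero is almost surely unbounded in both directions. So we can fix $R$ such that condition (a), with $x$ in place of $d$, fails at a given level with probability less than $\varepsilon$. With $k=2RK$, fix $L\ge\mu R$ such that $\P(x_1+\dots+x_{2k}\ge L)<\varepsilon$.

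Let $b$ be a level with $b\pm k\in W$. With probability $1-o(1)$, the coupling gives (c), and (II) gives (d) and the first two inequalities in (b). Hence $b$ is good with probability at least $1-2\varepsilon-o(1)$, uniformly in $b$. Taking expectations in Lemma~\ref{lem_lower} yields
\[
c(\lambda)\le c_m(\lambda)\le\E D+3\varepsilon+o(1).
\]
Together with (\ref{eq_plus}), this gives $\E|D-c(\lambda)|\to0$.
\end{proof}

\begin{theorem}
\label{thm_sizes}
Let $v$ be uniformly random among the bipartite games with class sizes $n_1=m+s$ and $m$, where $s\ge0$ and $m\to\infty$.
\begin{enumerate}
\item[(i)] If $s$ is fixed, then $2^{-m}\dim v$ converges in distribution to
\[
\frac18\int_{-\infty}^{\infty}\min\big\{\varphi(z),\,2^s\varphi(z-\sqrt2\,Z)\big\}\,dz.
\]
\item[(ii)] If $s\to\infty$ and $s\le(1-\varepsilon)\log_2n$ for a fixed $\varepsilon>0$, then $2^{-m}\dim v\to1/8$ in probability.
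\item[(iii)] If $s/\ln n\to\infty$ and $n_1/m\to\lambda<\infty$, then $2^{-m}\dim v\to c(\lambda)$ in probability.
\end{enumerate}
\end{theorem}

\begin{proof}
Set $\lambda=1$ in (i) and (ii), and apply Lemma~\ref{lem_comp} to (\ref{eq_drops}). Part (a) gives condition (I) with $\nu=0$ and $\lambda_n=(n_1+1)/(m+2)$. For $b_0=\lfloor m/2\rfloor$, part (b) shows that
\[
Y_n=\frac{2q(b_0)-n_1}{\sqrt m}
\]
converges in distribution to $\sqrt{\lambda(1+\lambda)}\,Z$. By (I) and Kolmogorov's maximal inequality,
\begin{equation}
\label{eq_line}
m^{-1/2}\max_{b\in W}\big|q(b)-q(b_0)+\lambda_n(b-b_0)\big|\to0\quad\text{in probability.}
\end{equation}
So, with probability $1-o(1)$, all $b\in W$ satisfy $q(b)=n_1/2+O(\sqrt{n\ln n})$ and hence $\binom{n_1}{q(b)-1}\ge2^{n_1}n^{-O(1)}$. In case (iii) this implies (II), and Proposition~\ref{prop_limit} applies.

In cases (i) and (ii), the error term of Theorem~\ref{thm_sharp} is $O(2^m2^{s/2}\sqrt{\ln n/n})=o(2^m)$. So we may replace $\dim v$ by $\kappa(v)$. Put $z_b=(2b-m)/\sqrt m$ and fix $H>0$. The levels with $|z_b|>H$ contribute at most $H^{-2}$ to $2^{-m}\kappa(v)$.

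On the other levels we have $2\le q(b)\le n_1$ with probability $1-o(1)$. The only candidate for a sharp vector is then $(q(b)-1,b)$, and it is sharp iff $d_b=0$ and $d_{b+1}\ge2$. By (I) and Chebyshev's inequality, the proportion of such levels among those with $z_b$ in any fixed interval tends to $\frac12\cdot\frac14=\frac18$ in probability. By (\ref{eq_line}) and the de Moivre--Laplace theorem, each of them contributes
\[
(1+o(1))\frac{2}{\sqrt m}\min\big\{\varphi(z_b),\,2^s\varphi(z_b-Y_n)\big\}
\]
to $2^{-m}\kappa(v)$, where the error tends to $0$ in probability, uniformly for $|z_b|\le H$. Note that $2/\sqrt m$ is the spacing of the $z_b$.

In case (i), the minimum is a Lipschitz function of $z_b$, uniformly in $Y_n$. So the sum of the contributions differs from $1/8$ times the integral over $[-H,H]$ by $o(1)$ in probability. In case (ii), with probability $1-o(1)$ the minimum equals $\varphi(z_b)$ for all $|z_b|\le H$, and the same argument applies. Letting $H\to\infty$ finishes the proof.
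\end{proof}

Since $c(1)\ge7/48>1/8$, the limits in (ii) and (iii) differ even for $\lambda=1$. So the constant changes when the difference of the class sizes has logarithmic order.

A bipartite game is \emph{complete} if one class is stronger than the other, meaning that replacing a weak player by a strong one never turns a winning coalition into a losing one.

\begin{theorem}
\label{thm_complete}
Let $v$ be uniformly random among the complete bipartite games with $n$ players, and let $m$ be the size of its smaller class. Then, in probability as $n\to\infty$,
\[
\frac mn\to\rho:=\frac{5-\sqrt5}{10}\qquad\text{and}\qquad\frac{\dim v}{2^m}\to c\!\left(\frac{1+\sqrt5}{2}\right)>0.
\]
\end{theorem}

\begin{proof}
In this proof let $N_2$, of size $m$, be the stronger class. It will turn out to be the smaller one with probability $1-o(1)$. Completeness means that $q$ takes each of the values $1,\dots,n_1$ at most once. Suppose that it takes $j$ of them and that $i=m+1-j$ levels have $q(b)\in\{0,n_1+1\}$. Then $n_1=n+1-i-j$, and there are $(i+1)\binom{n+1-i-j}{j}$ such functions. Only $O(n^2)$ functions in total do not describe a bipartite game.

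The sum over $j$ is $(i+1)F_{n+2-i}$, where $F_k$ denotes the Fibonacci numbers. Hence $i\le\ln n$ with probability $1-o(1)$. For such $i$, Stirling's formula shows that the exponential growth rate of $\binom{n+1-i-j}{j}$, as a function of $z=j/n$, has a unique maximum. It is attained where $(1-2z)^2=z(1-z)$, i.e., at $z=\rho$. Thus $j/n$ and $m/n$ tend to $\rho$ in probability.

Condition on such values of $i$ and $j$, and on the number of levels with $q(b)=n_1+1$. The remaining nonzero values of $q$ form a uniformly random $j$-subset of $\{1,\dots,n_1\}$. The numbers of omitted values in its $j+1$ gaps form a uniformly random solution as in Lemma~\ref{lem_comp}, with $M=j+1$ and $r=n_1-j$. The inner ones among these numbers equal $d_b-1$, and $r/M\to(1-2\rho)/\rho=(1+\sqrt5)/2$. This gives (I) with $\nu=1$. Lemma~\ref{lem_comp} also gives $q(b)=n_1/2+o(n)$ on $W$ with probability $1-o(1)$. As $n_1-m=(1-2\rho+o(1))n$, condition (II) follows, and Proposition~\ref{prop_limit} applies.
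\end{proof}

We can now answer the question from the introduction.

\begin{theorem}
\label{thm_main}
Let $v$ be uniformly random among the bipartite games with $n$ players, let $m$ be the size of its smaller class, and let $n\to\infty$.
\begin{enumerate}
\item[(a)] We have $2^{-m}\dim v\to c$ in probability, where $c=c(1)$ satisfies $1/7<c<1/6$. Moreover, $(n-2\log_2\dim v)/\sqrt n$ converges in distribution to $|Z|$.
\item[(b)] We have $\E\dim v=(\gamma_n+o(1))\,2^{n/2}/\sqrt n$, where
\[
\gamma_n=\frac{1}{2\sqrt\pi\,\ln2}\sum_{k\in\mathbb Z}\frac{(-1)^{kn}}{(1+\tau_k^2)\sqrt{3+\tau_k^2}},\qquad\tau_k=\frac{2\pi k}{\ln2}.
\]
Numerically, $\gamma_n\approx0.236$ for even $n$ and $\gamma_n\approx0.234$ for odd $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
With probability $1-o(1)$ we have $n^{1/3}\le s\le n^{2/3}$. Theorem~\ref{thm_sizes}(iii) holds with $\lambda=1$ along every sequence of class sizes in this range, and hence uniformly over it. Part (a) follows from Lemma~\ref{lem_const}, the identity $n-2m=s$, and the limit law of $s/\sqrt n$.

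For (b), recall that each value of $s$ has probability $O(n^{-1/2})$ and that $\dim v\le2^{(n-s)/2}$. So (\ref{eq_share}), Theorem~\ref{thm_sizes}(i), and dominated convergence give
\begin{equation}
\label{eq_mean}
\E\dim v=(1+o(1))\sqrt{\frac{2}{\pi n}}\cdot\frac{2^{n/2}}{8}\sum_{\substack{s\in\mathbb Z\\ s\equiv n\ (\mathrm{mod}\ 2)}}G(|s|),
\end{equation}
where $Y=\sqrt2\,Z$ and
\[
G(s)=\E\int_{-\infty}^{\infty}\min\big\{2^{-s/2}\varphi(z),\,2^{s/2}\varphi(z-Y)\big\}\,dz.
\]
Use $\min\{A,B\}=\sqrt{AB}\,e^{-|\ln(B/A)|/2}$ and shift $z$ by $Y/2$. With an independent standard normal variable $Z'$, we obtain
\[
G(s)=\E\big[e^{-Y^2/8}\,e^{-|s\ln2+YZ'|/2}\big],
\]
which is even in $s$. Poisson summation gives
\[
\sum_{s\equiv n\ (\mathrm{mod}\ 2)}e^{-|s\ln2+t|/2}=\frac{2}{\ln2}\sum_{k\in\mathbb Z}\frac{(-1)^{kn}e^{\mathrm i\tau_kt/2}}{1+\tau_k^2}
\]
for all real $t$. Put $t=YZ'$ and note that
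\[
\E\big[e^{-Y^2/8}e^{\mathrm i\tau_kYZ'/2}\big]=\E\,e^{-(1+\tau_k^2)Y^2/8}=\sqrt{\frac{2}{3+\tau_k^2}}.
\]
Inserting this into (\ref{eq_mean}) yields the stated constant.
\end{proof}

So almost every bipartite game needs between $2/7$ and $1/3$ of the largest number of weighted games that its class sizes can require. The codimension of $v$ equals the dimension of the dual game $X\mapsto1-v(N\setminus X)$, see e.g.\ \cite{KMOS}. Duality is an involution that preserves the equivalence classes and completeness. Hence Theorems~\ref{thm_sizes}--\ref{thm_main} also hold for the codimension. In particular, the ratio of dimension to codimension tends to $1$ in probability for a uniformly random bipartite game, although for general simple games it can be exponentially large \cite{KMOS}.

We do not know a closed form for $c$. Theorem~\ref{thm_sizes} also leaves open how the constant passes from $1/8$ to $c$ when $s$ has order $\ln n$, and what happens when $n_1/m\to\infty$.

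\end{document}
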